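# Hypercube Knapsack in Fixed Dimension: a $(1+\varepsilon)$-Approximation in Time $O(n\log(1/\varepsilon))+2^{\mathrm{poly}(1/\varepsilon)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hypercube knapsack problem, a most profitable selection from $n$ given $d$-dimensional hypercubes has to be packed, parallel to the axes, into the unit cube. Harren's ratio $1+2^{-d}+\varepsilon$ has since been lowered to $1+\varepsilon$, with time bounds that are at least doubly exponential in $1/\varepsilon$. For all $d\ge2$ and $0<\varepsilon\le1/2$ we give a deterministic $(1+\varepsilon)$-approximation that uses
$$O\big(n(d+\log(1/\varepsilon))\big)+2^{(d/\varepsilon)^{O(d^2\log d)}}$$
arithmetic operations. The profits are arbitrary and the bin is not enlarged. The main step is to show that $(d/\varepsilon)^{O(d^2\log d)}$ greedily filled containers suffice for a nearly optimal packing. For fixed $d$, and assuming the Exponential Time Hypothesis, the dependence $2^{\mathrm{poly}(1/\varepsilon)}$ is optimal up to the degree of the polynomial.

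## 1 Introduction

In a geometric knapsack problem the chosen items must not only be small enough in total, they must also be arranged. We study the *$d$-dimensional orthogonal knapsack problem for hypercubes* (hypercube OKP-$d$). An instance is a list $I=(a_1,\dots,a_n)$ of hypercubes with profits $p_i>0$. A solution places some of them in the bin $B=[0,1]^d$, parallel to the axes and with disjoint interiors. Its total profit is to be maximized.

Harren [1] obtained the ratio $\frac{2^d+1}{2^d}+\varepsilon$ in polynomial time for fixed $d$ and $\varepsilon$, and asked whether a PTAS exists. For squares, Jansen and Solis-Oba [2] found one. Heydrich and Wiese [3] then gave an efficient PTAS (EPTAS) for squares, whose structured solutions may contain a number of large squares that is doubly exponential in $1/\varepsilon$. Jansen, Khan, Lira and Sreenivas [4] gave a PTAS for every fixed $d$. The fastest scheme we know of is due to Buchem, Deuker and Wiese [5]. It takes time $O(n\log^2n)+(\log n)^{O_{\varepsilon,d}(1)}$, where the last exponent is at least exponential in $1/\varepsilon$. All these bounds are thus at least doubly exponential in $1/\varepsilon$.

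**Our Contribution.** We reach the ratio $1+\varepsilon$ with
$$O\big(n(d+\log(1/\varepsilon))\big)+2^{(d/\varepsilon)^{O(d^2\log d)}}$$
operations, where the hidden constants are absolute (Theorem 3). For fixed $d$ this improves on [3, 5] in two ways. The dependence on the accuracy drops to $2^{\mathrm{poly}(1/\varepsilon)}$, which to our knowledge is new even for squares. The dependence on $n$ becomes linear. In particular, for fixed $d$ a ratio of $1+(\log n)^{-\Omega(1)}$ can be reached with $O(n\log\log n)$ operations.

The algorithm rests on a structure theorem with polynomially many containers in $1/\varepsilon$ (Theorem 2). The usual way to separate large from small items is to discard one of $1/\varepsilon$ consecutive size ranges, and this step alone leaves exponentially many large items. We instead *merge* items of intermediate size into larger blocks (Theorem 1). We also cut the bin into simple pieces with a single random offset, which avoids a hierarchy of constants.

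Several ingredients come from earlier work. Giving up one large item to gain space is Harren's idea [1]. Our containers are variants of the boxes in [4], and the division of the bin into parts with long and short directions also appears in [2, 4]. Describing containers by few, coarsely rounded parameters follows [5]. Standard tools are credited where they are used.

**Related Problems.** Deciding whether all items fit is NP-hard for $d=2$ by Leung et al. [6], and for every fixed $d\ge3$ by Lu, Chen and Cha [7, 8]. Under the Exponential Time Hypothesis, this implies that only the degree in $2^{\mathrm{poly}(1/\varepsilon)}$ can be improved (Section 5). Hypercube bin packing has an asymptotic PTAS by Bansal et al. [9]. For the knapsack problem with rectangles, Kar, Khan and Wiese [10] showed that a $(1+\varepsilon)$-approximation needs time $n^{\Omega(1/\varepsilon)}$ under the $k$-SUM conjecture. Browne et al. [11] recently gave an EPTAS with dependence $2^{\mathrm{poly}(1/\varepsilon)}$ for packing identical, unweighted squares into a polygon.

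**Presentation of the Paper.** Section 2 introduces regions and containers. Section 3 proves the separation theorem, and Section 4 applies it to pieces of the bin. Section 5 contains the structure theorem and the algorithm. Open questions follow in Section 6. A routine rounding argument is given in the Appendix.

## 2 Notations and Preliminaries

Throughout, $d\ge2$ and $\log=\log_2$, and $\delta\le1/2$ is the reciprocal of an integer. We say *cube* for hypercube and use the same symbol for an item and its size, that is, its side length. For a set $S$ of items, $p(S)$ is its profit, $\mathrm{OPT}(S)$ is the optimal profit of a packing, and $\mathrm{Vol}_e(S)=\sum_{a\in S}a^e$. We omit $e$ when it is the dimension of the surrounding space. Two sets *overlap* if their interiors meet. Distances are taken in the maximum norm. Running times count arithmetic operations (including rounding to an integer), comparisons and array accesses.

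For $0\le ky\le1$ we have $(1+y)^k\le1+2ky$. Consider a cube of size $a$ in $\mathbb R^k$, where $k\le d$, and let $2dt\le a$. The points outside the cube but within distance $t$ of it then have volume
$$(a+2t)^k-a^k\le 4d\,t\,a^{k-1}.\tag{1}$$

**Regions.** Choose at most $m$ coordinates on each axis, where $m\ge2$. The hyperplanes through them form a grid of closed, bounded cells. A union of such cells is an *$m$-region*. The unit cube is a $2$-region. Removing $r$ packed items from an $m$-region leaves an $(m+2r)$-region. We allow the bin $B$ to be any $m$-region, given by its coordinates and cells.

**Containers.** The following bound for Next Fit Decreasing Height (NFDH) is essentially due to Meir and Moser [12].

**Lemma 1 (NFDH).** *Let $e\ge0$, $\ell_1,\dots,\ell_e>0$ and $b\ge a_1\ge\dots\ge a_r$. If $\sum_{i<r}a_i^e<\ell_1\cdots\ell_e$, then $e$-dimensional cubes of these sizes fit into $\prod_j[0,\ell_j+b]$.*

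*Proof.* For $e=0$ the hypothesis means $r\le1$. For $e\ge1$ put $A=\ell_1\cdots\ell_{e-1}$. Split the list into runs, ending a run as soon as its $\mathrm{Vol}_{e-1}$ reaches $A$. By induction each run fits into one layer, whose height is the size of its first item. The first layer has height at most $b$. The layer following a run $T$ has height at most $\min T\le\mathrm{Vol}_e(T)/A$. The runs other than the last have total volume below $A\ell_e$, so the heights sum to at most $b+\ell_e$. ∎

A *container* has a *bound* $b$, a set $J$ of *loose* directions, and *lengths* $\ell_j\ge b/\delta$ for $j\in J$. It is a cuboid with side $\ell_j+b$ for $j\in J$ and side $b$ for $j\notin J$. Its *order* is $|J|$ and its *capacity* is $\prod_{j\in J}\ell_j$. The *load* of an item $a$ in it is $a^{|J|}$.

The container *accepts* a set of items of size at most $b$ if their load, not counting one smallest item, is less than the capacity. By Lemma 1 such a set can be packed into it. A container of order $0$ has capacity $1$ and accepts a single item.

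**Lemma 2.** *Consider containers of the same order $e$ and total capacity $C$, and a set $S$ of items that exceed none of their bounds. Then $S$ can be distributed into accepted sets and a remainder of load at most $\max\{0,\mathrm{Vol}_e(S)-C\}$.*

*Proof.* Insert the items by non-increasing size, and move to the next container once the load reaches the capacity. If an item remains, the assigned load is at least $C$. ∎

We also use the shifting technique (see [1, 13]) in the following form.

**Lemma 3.** *Let a set $S$ of items of size at most $s$ be packed into $R\times Q\subset\mathbb R^d$, where $Q$ is a cuboid with all sides at least $s/\delta$. Then a subset of profit at least $(1-2d\delta)p(S)$ fits into $R\times(1-\delta)Q$.*

*Proof.* Divide a side of $Q$ into $1/\delta$ equal intervals. Each item overlaps at most two of the resulting slices, so some slice is overlapped by items of profit at most $2\delta p(S)$. Delete these items and close the gap. Do this once for each side of $Q$. ∎

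## 3 Separation by Merging

In this section all cubes are $k$-dimensional, where $1\le k\le d$. We fix
$$\gamma=\lceil1+16\log(44d)\rceil,\qquad c=19\gamma=O(\log d).$$

**Outline.** We want to rearrange a packing so that almost all space outside the large items consists of empty cubes much bigger than the small items. We divide the region into districts and give each district a size threshold. Items below the threshold of their district are taken out and repacked in compact blocks. A cleared district is useful only for items well below its threshold, so the items near the threshold must go to districts with higher thresholds. We choose the thresholds at scales that carry little item volume. The share of districts can then grow geometrically from one threshold to the next, and logarithmically many thresholds suffice. Only the existence of the new packing will be needed.

**Filling with Blocks.** Let $\Omega$ be a finite union of cuboids. Write $\partial(\Omega,t)$ for the volume of the points of $\Omega$ within distance $t$ of its complement. For $\sigma,x>0$ and $\theta=x/\sigma$ put
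$$u(\Omega,\sigma,x)=\min\Big\{\mathrm{Vol}(\Omega),\ \partial(\Omega,\sigma\theta^{1/4})+9d\,\theta^{1/8}\,\mathrm{Vol}(\Omega)\Big\}.$$

**Lemma 4 (Filling).** *Let $\sigma,\tau>0$ and let $S$ be a finite set of items larger than $\tau$. One can place non-overlapping cubes, called blocks, in $\Omega$ and pack some items of $S$ into them such that:*

1. *Every block has size at least $\sqrt{\sigma\tau}/2$.*
2. *The total unfilled volume inside the blocks is at most $5d\sigma^k$.*
3. *If an item of size $z$ is not packed and $x\ge z$, then the packed items of size at least $z$ have volume at least $\mathrm{Vol}(\Omega)-u(\Omega,\sigma,x)-5d\sigma^k$.*

*Proof.* For $j\ge0$ let $q_j=2^{-2^j}$ and $t_j=\sigma q_j$. Then $t_{j+1}=q_jt_j$ and $t_{j+2}=\sigma q_j^4$. Items larger than $t_1=\sigma/4$ are not packed. Phase $j=0,1,\dots$ treats the items with sizes in $(t_{j+2},t_{j+1}]$ by non-increasing size.

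In phase $j$, call a cell of the regular grid of width $t_j$ *free* if it lies in $\Omega$ and overlaps no block of an earlier phase. While an unused free cell and an item of the phase remain, let $a$ be the next item and $\nu=\lfloor t_j/a\rfloor$. Put a block of size $\nu a$ into the cell. Pack the next $\nu^k$ items of the phase into it in a grid pattern, or all of them if fewer remain.

*Part 1.* The block has size at least $t_j-a\ge(1-q_j)t_j\ge t_j/2$. Moreover $t_j^2=\sigma t_{j+1}\ge\sigma a>\sigma\tau$.

*Part 2.* A block with $\nu^k$ items, the largest $a$ and the smallest $a'$, has unfilled volume at most $t_j^k(1-(a'/a)^k)\le kt_j^k\ln(a/a')$. Within phase $j$ these logarithms sum to at most $\ln(t_{j+1}/t_{j+2})=2\ln(1/q_j)\le2q_j^{-1/2}$. Only the last block of the phase can have fewer items. So the phase contributes at most $t_j^k(1+2dq_j^{-1/2})\le3d\sigma^kq_j^{1/2}$. Finally, $\sum_jq_j^{1/2}<5/3$.

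*Part 3.* The claim is trivial unless $9d\theta^{1/8}<1$. In that case $z\le t_1$, so the item belongs to some phase $j$, and $z>t_{j+2}$ gives $q_j<\theta^{1/4}$. At the end of this phase every free cell holds a block, and all items packed so far have size at least $z$. A point of $\Omega$ outside these blocks is of one of three kinds.

- Its cell is not contained in $\Omega$. Such points have volume at most $\partial(\Omega,t_j)\le\partial(\Omega,\sigma\theta^{1/4})$.
- Its cell overlaps a block of an earlier phase. These blocks have size at least $t_{j-1}/2=t_j/(2q_j^{1/2})\ge t_j/(2\theta^{1/8})$. By (1), such points have volume at most $8d\theta^{1/8}\mathrm{Vol}(\Omega)$.
- Its cell is free. Such points have volume at most $(1-(1-q_j)^k)\mathrm{Vol}(\Omega)\le d\theta^{1/8}\mathrm{Vol}(\Omega)$.

Together with Part 2 this proves the claim. ∎

**Choosing Thresholds.** The next proof is the covering argument behind the Hardy–Littlewood maximal inequality.

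**Lemma 5 (Thresholds).** *Let $0<\eta\le1/4$ and $N=\lceil6\ln(1/\eta)\rceil$. Let $\rho:(0,\infty)\to[\eta^2,2]$ be non-decreasing. There are $\sigma_1,\dots,\sigma_N\in[\eta^{8+18\gamma},\eta^8]$ with $\sigma_i\ge2^\gamma\sigma_{i+1}$ for $i<N$ and*
$$|\ln\rho(y)-\ln\rho(\sigma_i)|\le\tfrac1\gamma|\ln y-\ln\sigma_i|\qquad\text{for all } i \text{ and all }y>0.\tag{2}$$

*Proof.* Put $H=\ln(1/\eta)$ and $f(v)=\ln\rho(\exp v)$. The function $f$ is non-decreasing and grows by at most $3H$ in total. Call an open interval $(v,w)$ *steep* if $f(w)-f(v)>(w-v)/\gamma$. If (2) fails for a value $\sigma_i$, then slightly enlarging the offending interval shows that $\ln\sigma_i$ lies in a steep interval.

A compact subset of the union of all steep intervals has a minimal finite cover by them. Such a cover splits into two families of disjoint intervals, each of total length at most $3\gamma H$. So the union has measure at most $6\gamma H$.

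The interval $[-(8+18\gamma)H,-8H]$ therefore contains a set of measure at least $12\gamma H$ that meets no steep interval. Pick points from this set one at a time, at mutual distance at least $\gamma$. Each point excludes measure at most $2\gamma$, and $2\gamma(N-1)<12\gamma H$, so we obtain $N$ points. Take them, in decreasing order, as the values $\ln\sigma_i$. ∎

**Theorem 1 (Separation).** *Let $R\subseteq[0,1]^k$ be an $m$-region, $0<\eta\le1/(cdm)$ and $\tau=\eta^c$. Let $S$ be a finite set of items that fits into $R$. Call an item large if its size exceeds $\tau$, and let $S_{\rm small}$ be the set of the other items.*

*Then there is a set $D$ of large items, each of size at most $\eta$ and with $\mathrm{Vol}(D)\le\eta$, such that the remaining large items fit into $R$ together with $\nu$ empty cubes of size $\tau/\eta$, where*
$$\nu\,(\tau/\eta-\tau)^k\ \ge\ \mathrm{Vol}(S_{\rm small})-6d\eta.$$

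*Proof.* Fix a packing of $S$ and remove the small items.

*Districts.* Refine the grid of $R$ by all multiples of $\eta^5$ in $[0,1]$. The new grid has at most $2\eta^{-5}$ coordinates per axis. Its cells in $R$ are the *districts*. Move to $D$ every item of size at most $\eta^8$ whose interior meets a hyperplane of this grid. These items have volume at most $2d\eta^{-5}\cdot2\eta^8\le\eta^2$.

For a district $U$, let $\Omega_U(y)$ be the closure of the part of $U$ not covered by the remaining items of size greater than $y$. Define
$$\rho_U(y)=\mathrm{Vol}(\Omega_U(y)),\qquad\rho(y)=\eta^2+\sum_U\rho_U(y).$$
Apply Lemma 5 to $\rho$. Define probabilities $f_1,\dots,f_N$ by $f_1+\dots+f_i=(2/3)^{N-i}$. Since $6\ln(3/2)>2.4$, they satisfy
$$f_1\le\eta^2,\qquad f_i=\tfrac12(f_1+\dots+f_{i-1})\quad(i\ge2).\tag{3}$$

*Repacking.* Each district $U$ independently draws a threshold $\sigma_U$, equal to $\sigma_i$ with probability $f_i$. Take the items of size at most $\sigma_U$ out of each $U$ and collect them in one pool. Visit the districts in any order. In district $U$, apply Lemma 4 to $\Omega_U(\sigma_U)$, the value $\sigma_U$, and the items still in the pool. The terms $5d\sigma_U^k$ sum to at most
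$$(2\eta^{-5})^k\cdot5d\eta^{8k}\le10d\eta^3\le\eta^2.\tag{4}$$

Suppose that a nonempty set $D'$ stays in the pool. Let $z$ be its smallest size, and let $x$ be the power of two with $x/2<z\le x$. Only districts with $\sigma_U>x/2$ have given items of size at least $z$ to the pool. Each of them has given such items of volume at most $\rho_U(\sigma_U)-\rho_U(x/2)$. On the other hand, every district has left an item of size $z$ unpacked. By Lemma 4, Part 3, and (4),
$$\mathrm{Vol}(D')\le Y(x)+\eta^2,\quad\text{where}\quad Y(x)=\sum_{U:\ \sigma_U>x/2}\Big(u(\Omega_U(\sigma_U),\sigma_U,x)-\rho_U(x/2)\Big).\tag{5}$$

*The expectation of $Y(x)$.* Now fix any $x>0$. For an index $i$ with $\sigma_i>x/2$, put $\theta=x/\sigma_i$ and $u_i=\sum_Uu(\Omega_U(\sigma_i),\sigma_i,x)$. We claim that
$$u_i\le\min\{1,\,11d\theta^{1/8}\}\,\rho(\sigma_i).\tag{6}$$
Since $u_i\le\rho(\sigma_i)$, we may assume $11d\theta^{1/8}<1$. For $y\ge\sigma_i$, the items with sizes in $(\sigma_i,y]$ have volume $\rho(y)-\rho(\sigma_i)$. Hence (2) gives
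$$\sum_{a>\sigma_i}a^{k-1}=\int_{\sigma_i}^\infty\frac{\rho(y)-\rho(\sigma_i)}{y^2}\,dy\le\frac{\rho(\sigma_i)}{\sigma_i}\int_1^\infty\frac{v^{1/\gamma}-1}{v^2}\,dv=\frac{\rho(\sigma_i)}{(\gamma-1)\sigma_i}.$$
Let $t=\sigma_i\theta^{1/4}$, so that $2dt\le\sigma_i$. A point counted in $\partial(\Omega_U(\sigma_i),t)$ lies within distance $t$ of a grid hyperplane or of an item larger than $\sigma_i$. Using (1) and $4d\eta^{-5}\sigma_i\le\eta^2\le\rho(\sigma_i)$, we get
$$\sum_U\partial(\Omega_U(\sigma_i),t)\le4d\eta^{-5}t+4dt\sum_{a>\sigma_i}a^{k-1}\le(1+d)\theta^{1/4}\rho(\sigma_i)\le2d\theta^{1/8}\rho(\sigma_i).$$
This proves (6).

By (2) we also have $\rho(\sigma_i)\le(2/\theta)^{1/\gamma}\rho(x/2)$. There are two cases.

- If $\theta\le2^{1-\gamma}$, then $\theta\le(44d)^{-16}$ and $(2/\theta)^{1/\gamma}\le2\theta^{-1/16}$. So $u_i\le22d\theta^{1/16}\rho(x/2)\le\frac12\rho(x/2)$.
- Otherwise $(2/\theta)^{1/\gamma}\le2$, so $u_i\le2\rho(x/2)$.

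Let $i$ be the last index with $\sigma_i>x/2$. If there is none, then $Y(x)=0$. Every $h<i$ has $\sigma_h>2^{\gamma-1}x$ and falls under the first case. Therefore, by (3),
$$\mathbb E\,Y(x)=\sum_{h\le i}f_h\big(u_h-\rho(x/2)+\eta^2\big)\le\eta^2+\rho(x/2)\Big(f_i-\tfrac12\sum_{h<i}f_h\Big)\le3\eta^2.$$

*Fixing the thresholds.* The contributions of the districts to $Y(x)$ are independent, and that of $U$ has absolute value at most $\mathrm{Vol}(U)\le\eta^5$. So the variance of $Y(x)$ is at most $\sum_U\mathrm{Vol}(U)^2\le\eta^5$. By Chebyshev's inequality, $Y(x)>3\eta^2+\eta/4$ has probability at most $16\eta^3$.

There are at most $c\log(1/\eta)+1\le\eta^{-2}$ powers of two in $(\tau,1]$. Since $16\eta<1$, some choice of thresholds gives $Y(x)\le3\eta^2+\eta/4$ for all of them. Fix this choice and add $D'$ to $D$. By (5), $\mathrm{Vol}(D)\le5\eta^2+\eta/4\le\eta$. All items of $D$ have size at most $\eta^8$.

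*Empty cubes.* As $\gamma\ge14$, we have $\sigma_N\ge\tau\eta^{-6}$. So every item that stayed in place, and by Lemma 4 every block, has size at least $\tau/\eta^2$. By (4), the part of $R$ outside these items and blocks has volume at least $\mathrm{Vol}(S_{\rm small})-\eta^2$.

Let $t=\tau/\eta$. As empty cubes, take all cells of the regular grid of width $t$ that lie in this part. Up to a null set, a point that they miss is within distance $t$ of a hyperplane of the original grid of $R$, of an item that stayed, or of a block. By (1) such points have volume at most $2dmt+4d\eta\le(4d+1)\eta$. Since $(t-\tau)^k\ge(1-d\eta)t^k$, we obtain
$$\nu(t-\tau)^k\ge\mathrm{Vol}(S_{\rm small})-\eta^2-(5d+1)\eta\ge\mathrm{Vol}(S_{\rm small})-6d\eta.\qquad∎$$

## 4 Useful Tools for Container Packing

For a bin that is an $m$-region we fix
$$\beta=\frac\delta8,\qquad m_0=m+\frac2\delta,\qquad L=\max\Big\{\Big(\frac{9cd^2}{\beta^3}\Big)^2,\ \frac{4d^2m_0^3}{\delta}\Big\},\qquad\eta=L^{-3d},\qquad\tau=\eta^c.$$
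Then $L=(dm/\delta)^{O(1)}$ is an integer. Theorem 1 applies with this $\eta$ to all $L$-regions in a unit cube, and
$$7d\eta\le(2L^2)^{-d}.\tag{7}$$

A *piece of scale $s$* is, after reordering the axes, a set $R\times Q$ with the following properties, where $0\le k\le d$.

- $R\subset\mathbb R^k$ is an $L$-region that contains a cube of size $s$ and lies in a cube of size $Ls$.
- $Q\subset\mathbb R^{d-k}$ is a cuboid with all sides at least $Ls$.

The directions of $R$ are *short* and those of $Q$ are *long*. In the next two lemmas, $S$ is a set of items of size at most $s$ that is packed into such a piece. In the proofs we scale to $s=1/L$ and $R\subseteq[0,1]^k$. We then call items *large* or *small* as in Theorem 1.

**Lemma 6 (No Long Direction).** *If $k=d$, then all of $S$ is accepted by at most $L\tau^{-d}$ containers that can be packed into the piece and one spare cube of size $s/L$.*

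*Proof.* Apply Theorem 1. Each large item outside $D$ becomes a container of order $0$. Each empty cube becomes a container of order $d$ with bound $\tau$ and lengths $\tau/\eta-\tau\ge\tau/\delta$. These are non-overlapping cubes larger than $\tau$, so there are at most $\tau^{-d}$ of them.

Distribute the small items by Lemma 2. The remainder, together with $D$, has volume at most $7d\eta$ and consists of items of size at most $\eta$. By (7) it is accepted by one container of order $d$ with bound $\eta$ and lengths $L^{-2}/2\ge\eta/\delta$. This container fits into the spare cube. ∎

For the other pieces we use cross-sections as configurations, as Kenyon and Rémila [14] do for strip packing. The sizes are grouped geometrically, in the spirit of Karmarkar and Karp [15]; see [10] for a related use. The number of groups is then only logarithmic in $L$. This is why the one value $L$ can separate short from long directions.

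**Lemma 7 (Some Long Direction).** *If $k<d$, then a subset of $S$ of profit at least $(1-2d\delta)p(S)$ is accepted by at most $L\tau^{-d}$ containers that can be packed into the piece.*

*Proof.* Let $e=d-k$. Apply Lemma 3 and keep the name $S$ for the surviving items. They are packed into $R\times Q'$, where $Q'$ has sides $w_1,\dots,w_e\ge1/2\ge s/\delta$. Since $(1+\delta)(1-\delta)\le1$, it suffices to put all of $S$ into containers within $R\times(1+\delta)Q'$. Note that $w_j+s\le(1+\delta)w_j$.

If $k=0$, one container with bound $s$ and lengths $w_1,\dots,w_d$ accepts $S$. So let $k\ge1$, and put $A=w_1\cdots w_e$.

*Groups.* Sort the large items by non-increasing size and split them into runs $S_0,\dots,S_G$. The run $S_i$ ends as soon as $\mathrm{Vol}_e(S_i)\ge\beta(1+\beta)^iA$. Only the last run may fall short. Each item has $a^e\le(2s)^eA\le\beta^2A$, so $\mathrm{Vol}_e(S_i)\le\beta(1+\beta)^{i+1}A$. Consequently
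$$\mathrm{Vol}_e(S_0)\le2\beta A,\qquad\mathrm{Vol}_e(S_{i+1})\le(1+\beta)^2\,\mathrm{Vol}_e(S_i)\quad(0\le i<G).\tag{8}$$
The large items have $\mathrm{Vol}_d\le A$ and hence $\mathrm{Vol}_e\le\tau^{-d}A$. This gives $(1+\beta)^{G-1}\le\tau^{-d}/\beta\le L^{4cd^2}$, and so
$$G+4\le5+8cd^2\beta^{-1}\ln L\le9cd^2\beta^{-1}\sqrt L\le\beta^2L.\tag{9}$$

*Cross-sections.* For $y\in Q'$ let $T(y)$ be the set of items whose projection to $Q'$ has $y$ in its interior. As $k$-dimensional cubes they fit into $R$. Consider the vector in $\mathbb R^{G+1}$ with entries $|T(y)\cap S_i|$ for $0\le i<G$ and $\mathrm{Vol}_k(T(y)\cap S_{\rm small})$. Its integral over $Q'$ has entries $\mathrm{Vol}_e(S_i)$ and $\mathrm{Vol}_d(S_{\rm small})$.

By Carathéodory's theorem there are cross-sections $T_1,\dots,T_{G+2}$ and weights $\mu_h\ge0$ with sum $1$ such that
$$A\sum_h\mu_h|T_h\cap S_i|=\mathrm{Vol}_e(S_i)\quad(i<G),\qquad A\sum_h\mu_h\mathrm{Vol}_k(T_h\cap S_{\rm small})=\mathrm{Vol}_d(S_{\rm small}).\tag{10}$$
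Apply Theorem 1 to each $T_h$, and let $D_h$ be the set it leaves out.

*Layers.* We stack $G+4$ layers along the first long direction. Layer $h$ is a translate of $R\times[0,\lambda_h+s]\times\prod_{j\ge2}[0,w_j+s]$, where
$$\lambda_h=(1+\beta)^2\mu_hw_1+s/\delta\quad(h\le G+2),\qquad\lambda_{G+3}=\lambda_{G+4}=2\beta w_1+s/\delta.$$
By (9) their total thickness is at most
$$(1+7\beta)w_1+2(G+4)s/\delta\le(1+7\beta)w_1+\beta/4\le(1+\delta)w_1,$$
so they fit. Every container in layer $h$ will have bound at most $s$. It will be loose in all long directions, with lengths $\lambda_h,w_2,\dots,w_e$ there.

For $h\le G+2$ we use the rearranged packing of $T_h$ as a floor plan. Over each large item $a$ we place a container of order $e$ with bound $a$. Over each empty cube we place a container of order $d$ with bound $\tau$ and length $\tau/\eta-\tau$ in the short directions.

*Large items.* For $i<G$, distribute $S_{i+1}$ by Lemma 2 to the containers that stand over items of $S_i$. By (10) their total capacity is at least
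$$(1+\beta)^2\Big(\mathrm{Vol}_e(S_i)-A\sum_h\mu_h|D_h\cap S_i|\Big).$$
By (8) the remainder has $\mathrm{Vol}_e$ at most $2A\sum_h\mu_h|D_h\cap S_i|$. No item of $S_{i+1}$ is larger than any item of $S_i$. Hence the items of the remainder, if there are any, have size at most $\eta$, and their $\mathrm{Vol}_d$ is at most $2A\sum_h\mu_h\mathrm{Vol}_k(D_h\cap S_i)$. Summed over $i$, this is at most $2\eta A$.

*Small items.* By Theorem 1 and (10), the containers over the empty cubes have total capacity at least $\mathrm{Vol}_d(S_{\rm small})-6d\eta A$. So Lemma 2 leaves small items of volume at most $6d\eta A$.

*The last two layers.* In each of them we place one container over a cube of size $s$ in $R$. The first has order $e$, bound $s$ and capacity at least $2\beta A$. It accepts $S_0$ by (8).

The second has order $d$, bound $\eta$ and length $s/2\ge\eta/\delta$ in the short directions. By (7) its capacity is at least $2\beta A(2L)^{-k}\ge(2L)^{-d}A\ge7d\eta A$. It therefore accepts all remainders together.

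In total we have used at most $(G+2)\tau^{-d}+2\le L\tau^{-d}$ containers. ∎

## 5 Hypercube Knapsack Packing

**Outline.** We first cut an arbitrary packing into pieces, which yields the structure theorem. We then round the instance and the containers so that, for fixed $d$ and $\delta$, only polylogarithmically many different containers remain. Finally we enumerate lists of containers and fill them by linear programming. Let
$$K=L^{d+2}\tau^{-d}=(dm/\delta)^{O(d^2\log d)}.$$

**Theorem 2 (Structure).** *Let a finite set $S$ of items be packed into an $m$-region $B\subset\mathbb R^d$. Then at most $K$ containers can be packed into $B$ that accept a subset of $S$ of profit at least $(1-(2d+2)\delta)p(S)$.*

*Proof.* If $|S|\le1/\delta$, every item is its own container. Otherwise consider the $1/\delta$ largest items. Discard the least profitable of them, at a loss of at most $\delta p(S)$. Call the cube it occupied the *hole*, and let $s_0$ be its size. The others become containers of order $0$.

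All further items have size at most $s_0$. They lie in the $m_0$-region $R_0$ that remains when these $1/\delta$ cubes are removed from $B$. Let $\Gamma_j$ be its set of coordinates on axis $j$.

*Envelopes.* Let $\Sigma$ consist of $s_0$ and of all differences $g'-g\in(0,s_0)$ with $g,g'$ in the same set $\Gamma_j$. Then $|\Sigma|\le dm_0^2$. For an item $a$ in $R_0$, let $\hat a$ be the least element of $\Sigma$ with $\hat a\ge a$.

The grid cells that the item overlaps form a cuboid in $R_0$. Each side of this cuboid is at least $a$, and it either belongs to $\Sigma$ or is at least $s_0$. So each side is at least $\hat a$. We can therefore fix a cube of size $\hat a$ in $R_0$ that contains the item, its *envelope*. Different envelopes may overlap.

*Cutting planes.* Choose one number $\xi\in(0,L/2)$ uniformly at random. For $s\in\Sigma$, the *$s$-planes* are the hyperplanes $x_j=g\pm\xi s$ with $g\in\Gamma_j$. Over all $s$ there are at most $2dm_0^3<L$ planes per axis.

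Discard an item $a$ if the interior of its envelope meets an $s$-plane with $s\ge\hat a$. For one such plane this has probability at most $2/L$. So the item is discarded with probability at most $4d^2m_0^3/L\le\delta$. Fix $\xi$ such that the loss is at most $\delta p(S)$.

*Pieces.* We subdivide the bounding cuboid of $R_0$ so that the envelope of each surviving item always stays within one cuboid. For a cuboid $X$ that contains such items, let $s(X)$ be the largest size of their envelopes. As long as some $s(X)$-plane meets the interior of such an $X$, split $X$ along it. By the rule for discarding, this cuts no envelope. All cuts lie on the planes above, so the process ends with at most $L^d$ cuboids.

Let $X$ be a final cuboid that contains items, and let $s=s(X)$. Suppose its side on axis $j$ is longer than $Ls$. Then no $g\in\Gamma_j$ lies in the interior of this side, since otherwise $g+\xi s$ or $g-\xi s$ would lie there too.

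Hence, up to a null set, $R_0\cap X=R\times Q$, where $Q$ is the product of the sides of $X$ longer than $Ls$. The factor $R$ is an $(m_0+2)$-region, and thus an $L$-region, within a cube of size $Ls$. It contains the projection of an envelope of size $s$. So $R\times Q$ is a piece of scale $s$, and its items have size at most $s$.

Divide the hole into $L^d$ spare cubes of size $s_0/L$, which provides one for each piece. Apply Lemma 6 or Lemma 7 to every piece. This loses at most $2d\delta p(S)$, and the total number of containers is at most $1/\delta+L^{d+1}\tau^{-d}\le K$. ∎

**Rounding the Items.** An item fits into $B$ by itself exactly if it fits into one of the at most $m^{2d}$ cuboids composed of cells of $B$. We compute the largest such size once and delete all larger items. Then $\mathrm{OPT}(I)\ge\max_ip_i$. Put $\Lambda=\delta^{-1}\log(2n/\delta)$. A *type* is a pair of a size and a profit. The following lemma is proved in the Appendix.

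**Lemma 8.** *With $O(n\log(1/\delta)+\Lambda^2)$ operations one can round sizes up and profits down so that the resulting instance $\tilde I$ has $O(\Lambda^2)$ types, is grouped by type, and satisfies $\mathrm{OPT}(\tilde I)\ge(1-3\delta)\mathrm{OPT}(I)$.*

**Rounding the Containers.** A container is *normal* if its bound $b$ is a size in $\tilde I$ and each of its lengths has the form $b(1+\delta)^i/\delta$ with an integer $0\le i\le\lceil\log_{1+\delta}n\rceil$. There are $\Lambda^{O(d)}$ normal containers.

The *weight* of an item in a container is its load divided by the capacity, rounded up to a multiple of $\delta/n$. An assignment of items to containers is *valid* if it respects the bounds and gives each container a total weight of at most $1$. In a valid assignment every container accepts its items.

**Lemma 9.** *Some list of at most $K$ normal containers can be packed into $B$ and has a valid assignment of profit at least $(1-(3d+5)\delta)\mathrm{OPT}(\tilde I)$.*

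*Proof.* Apply Theorem 2 to an optimal packing of $\tilde I$. Drop empty containers, and lower each bound to the size of the largest item in the container. Containers of order $0$ are now normal and carry weight $1$.

In a container of positive order, the load of each item is at most $\delta$ times the capacity. So the total load is at most $1+\delta$ times the capacity. Round every length down to a permitted value, and let $C$ be the new capacity. If some length takes the largest permitted value, every item has weight $\delta/n$ and all items can stay.

Otherwise the total load is at most $(1+\delta)^{d+1}C$, and each item has load at most $\delta C$. Keep items in order of non-increasing profit per load, as long as their load is at most $(1-\delta)C$. Either all items are kept, or the kept load is at least $(1-2\delta)C$. So the kept share of the profit is at least $(1-2\delta)(1+\delta)^{-d-1}\ge1-(d+3)\delta$. Rounding up the weights adds at most $\delta$, so the assignment is valid.

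No container has grown, so the containers still fit into $B$. ∎

**Placing the Containers.** A list of containers fits into $B$ if and only if it can be placed in the bounding cuboid of the grid so that no container overlaps another container or a cell outside $B$. As $m^d\le K$, this concerns at most $2K^2$ pairs of cuboids. For each pair we try all $2d$ ways of separating it along an axis. Every choice gives a system of difference constraints for the positions, which the Bellman–Ford algorithm solves. We thus find a placement, if one exists, with $2^{K^{O(1)}}$ operations.

**Assigning the Items.** Here we use partial enumeration and a vertex of a linear program, as in [5, 16].

**Lemma 10.** *For a list of at most $K$ normal containers, a valid assignment with at least $1-\delta$ times the largest possible profit can be found with $(K\Lambda)^{O(K/\delta)}$ operations. It is given by the number of items of each type in each container.*

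*Proof.* Enumerate the types and containers of the $2K/\delta$ most profitable items of a best assignment, skipping infeasible choices. If that assignment has fewer items, the enumeration finds all of it.

Otherwise let $p_0$ be the least profit among the enumerated items. Set up a linear program that assigns further items of profit at most $p_0$. It has a nonnegative variable for every such type and every container whose bound admits it. There is one constraint per type for the remaining supply, and one per container for the remaining weight. After scaling, all numbers are integers with $O(\log(n/\delta))$ bits (for the profits, see the Appendix). So an optimal vertex can be found with $(K\Lambda)^{O(1)}$ operations.

Suppose the vertex has $\varphi$ fractional variables. At least $\varphi$ tight type or container constraints involve them. A tight type constraint that involves one of them involves at least two, and different type constraints share no variable. Hence $\varphi\le K+\varphi/2$, that is, $\varphi\le2K$. Rounding down loses at most $2Kp_0$, which is at most $\delta$ times the profit of the enumerated items. ∎

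> **Algorithm 1: $(1+\varepsilon)$-approximation for hypercube OKP-$d$**
>
> 1. Set $1/\delta=\lceil(6d+18)/\varepsilon\rceil$, delete the items that do not fit, and compute $\tilde I$.
> 2. For every list of at most $K$ normal containers, test whether it fits into $B$. If it does, compute an assignment by Lemma 10.
> 3. Take the most profitable assignment and pack its containers by Lemma 1.
> 4. Replace the rounded items by the original ones and output the packing.

**Theorem 3.** *For all $d\ge2$ and $0<\varepsilon\le1/2$, Algorithm 1 is a deterministic $(1+\varepsilon)$-approximation for hypercube OKP-$d$ that uses*
$$O\big(n(d+\log(1/\varepsilon))\big)+2^{(d/\varepsilon)^{O(d^2\log d)}}$$
*operations. If the bin is an arbitrary $m$-region, the same holds with $dm/\varepsilon$ in place of $d/\varepsilon$.*

*Proof.* The output is feasible because sizes were only rounded up. By Lemmas 8, 9 and 10 its profit is at least
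$$(1-(3d+9)\delta)\,\mathrm{OPT}(I)\ge(1-\varepsilon/2)\,\mathrm{OPT}(I)\ge\mathrm{OPT}(I)/(1+\varepsilon).$$

Step 1 spends $O(n\log(d/\varepsilon))$ operations on individual items. Steps 3 and 4 spend $O(dn)$, once the types are sorted and the powers of their sizes are tabulated.

Step 2 examines $\Lambda^{O(dK)}$ lists. Since $d$, $1/\delta$ and $m^d$ are at most $K$, this step and all remaining work take at most $v^y$ operations, where $v=\log(4n)$ and $y=K^{O(1)}$. Now $y\log v\le2y\sqrt v\le\max\{v,4y^2\}$, so $v^y\le4n+2^{4y^2}$. The bound on $K$ completes the proof. ∎

For rational input, all numbers have length polynomial in $K$ and in the input length $|I|$. So for fixed $d$ and the unit bin, the bit complexity is $2^{\mathrm{poly}(1/\varepsilon)}|I|^{O(1)}$.

**A Lower Bound.** A standard argument limits further improvement. Fix $d\ge2$. By [6, 7, 8] it is NP-hard to decide whether $n$ given cubes fit into a cube. So for some constant $r$, a 3-SAT formula with $M$ variables and clauses reduces in polynomial time to such an instance with $n=O(M^r)$. With unit profits, a $(1+1/n)$-approximation decides this instance.

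A scheme with running time $2^{O(\varepsilon^{-\kappa})}|I|^{O(1)}$ for some $0<\kappa<1/r$ would therefore solve 3-SAT in time $2^{o(M)}$. By the sparsification lemma [17], this contradicts the Exponential Time Hypothesis.

## 6 Conclusion and Future Work

In every fixed dimension, a packing of hypercubes can be replaced, at a loss of an $\varepsilon$-fraction of its profit, by a packing into $\mathrm{poly}(1/\varepsilon)$ containers. This gives an approximation scheme that is linear in $n$ and has dependence $2^{\mathrm{poly}(1/\varepsilon)}$ on the accuracy.

We have not optimized the constants, and the degree of the polynomial is large even for squares. It would be interesting to determine the right degree for $d=2$, and to decide whether it has to grow with $d$. Our bound is also doubly exponential in a polynomial in $d$. We leave open whether an approximation scheme exists when the dimension is part of the input.

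## 7 Appendix

We prove Lemma 8. The reduction to few profit classes, from each of which the smallest items are taken, follows Chekuri and Khanna [18]. We combine it with a geometric grouping of the ranks.

**Profits.** Let $\pi=\delta\max_ip_i/n$. Round each profit down to a multiple of $\pi$. This costs any solution at most $n\pi\le\delta\,\mathrm{OPT}(I)$. In units of $\pi$ the profits are now integers of value at most $n/\delta$.

Keep only their leading $1+\lceil\log(1/\delta)\rceil$ binary digits and set the others to zero. This costs at most a $\delta$-fraction and leaves $O(\Lambda)$ profit classes. The leading digit is located by $O(\log(1/\delta))$ halvings and one look-up in a table for the numbers $1,\dots,n$. So the classes can be formed with $O(n\log(1/\delta)+\Lambda)$ operations.

**Sizes.** Rank the items of a class by non-decreasing size. Put $i_0=0$ and $i_{h+1}=i_h+1+\lfloor\delta i_h\rfloor$, and cut the sequence off at the cardinality of the class. It has $O(\Lambda)$ terms. Give every item with rank in $(i_h,i_{h+1}]$ the size of the item of rank $i_{h+1}$. This leaves $O(\Lambda^2)$ types. An item of rank $i$ receives the size of an item of rank at most $i+\lfloor\delta i\rfloor$.

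For the rounded profits, some optimal packing takes from each class the items of ranks $1,\dots,r$, where $r$ depends on the class. For $i\le r-\lfloor\delta r\rfloor$, the rounded item of rank $i$ fits into the place of the original item of rank $i+\lfloor\delta r\rfloor$. At most a further $\delta$-fraction of the profit is lost, so $\mathrm{OPT}(\tilde I)\ge(1-3\delta)\mathrm{OPT}(I)$.

The classes need not be sorted. First split a class at all ranks that are powers of two, starting with the largest. With linear-time selection this takes linear time in total. Each part contains $O(1/\delta)$ of the ranks $i_h$. Splitting it recursively at the middle one of these ranks costs $O(\log(1/\delta))$ operations per item. ∎
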